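# The Limits of Efficient Maximum a Posteriori Estimation for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Summary

We study how closely a polynomial-time algorithm can approach the maximum *a posteriori* fit of a hidden Markov model. The emissions are Poisson or univariate normal with fixed conjugate priors, the transition prior is uniform, the number $s$ of states is part of the input, and the $T$ observations are arbitrary. An estimator that discards the time order of the data comes within $T\log s+1$ of the maximal log-posterior. We prove that, under the gap exponential time hypothesis, no polynomial-time algorithm can guarantee an error of $o(\log s)$ per observation. Assuming only $\mathrm P\neq\mathrm{NP}$, none can guarantee a bounded error per observation. Both lower bounds persist if the algorithm may use any constant multiple of $s$ states.

*Some key words:* Common information; Hardness of approximation; Hidden Markov models; Markov-modulated Poisson process; Maximum a posteriori.

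## 1 Introduction

### 1.1 Background

Doucet & Robert (2000) sought an efficient way to compute the maximum *a posteriori* (MAP) parameter of a hidden Markov model (HMM). Their SAME algorithm, see also Doucet, Godsill & Robert (2002), replicates the hidden chain. They give conditions for global convergence under a logarithmic schedule, and use a linear schedule in their experiments. This leaves a basic question: what can SAME, EM or any other method guarantee after a polynomial amount of work?

Positive results are available for data generated by a well-conditioned model (Hsu, Kakade & Zhang, 2012; Kontorovich, Nadler & Weiss, 2013), or from a good starting point (Yang, Balakrishnan & Wainwright, 2017).

The closest negative result is that of Abe & Warmuth (1992). For two-state probabilistic automata over an unbounded alphabet, they show that maximizing the log-likelihood within $T^{1-\alpha}$ is NP-hard for every $\alpha>0$. That error vanishes per observation, and their model has free parameters for every letter. Tosh & Dasgupta (2018) prove NP-hardness for Gaussian mixtures of unbounded dimension. Learning and prediction for discrete HMM's are hard under cryptographic or average-case assumptions (Kearns *et al.*, 1994; Terwijn, 2002; Mossel & Roch, 2006; Sharan *et al.*, 2018), and Zubia & Jansen (2026) study the complexity of their identification. These works do not determine the accuracy attainable with scalar parametric emissions.

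### 1.2 Resolution

Given the emission parameters, the best transition matrix improves on the uniform one by at most $\log s$ per observation. One can therefore attain this error by clustering the observed values and ignoring their order. Our main result, Theorem 1, shows that for Poisson and normal emissions this is the best possible order of worst-case error in polynomial time, assuming the gap exponential time hypothesis. The ordinary exponential time hypothesis gives the same conclusion up to a factor $\log\log\log s$, and $\mathrm P\ne\mathrm{NP}$ excludes every bounded error per observation.

The proof builds data that leave a fitted chain very little memory at certain times. The memory can be used efficiently in two distinct ways, so the chain must choose between them. We arrange many such choices to be made at once, and make the likelihood reward choices that form a large cut in a given graph.

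Several tools are borrowed. Measuring memory by mutual information, and attaining the bound with a random list, go back to Wyner (1975); Braun & Pokutta (2016) use this approach for nonnegative factorizations. Conditioning on a few coordinates to remove dependence is used by Raghavendra & Tan (2012). Questions consisting of large unordered samples appear in Dinur (2016) and Manurangsi & Raghavendra (2017). We also rely on the concentration bound of Rao (2011) for repeated games.

### 1.3 Plan

Section 2 defines the problem and gives the upper bound. Section 3 constructs the data, Section 4 states the lower bounds, and Section 5 draws consequences. The proofs are in the Appendix.

## 2 Estimation in HMM's

Let $x_t$ be a stationary Markov chain on $\{1,\ldots,s\}$ with transition matrix $\Pi$. If $\Pi$ has several stationary laws, one is selected by a fixed polynomial-time rule. Given the chain, the $y_t$ are independent with densities $f(y_t|\theta_{x_t})$. We consider two models.

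- **Poisson.** $y_t\sim\mathcal P(\lambda_{x_t})$, with $\lambda_j\ge0$ and prior $\lambda_j\sim\mathcal G(a_0,b_0)$, where $a_0\ge1$.
- **Normal.** $y_t\sim\mathcal N(\mu_{x_t},\sigma^2_{x_t})$, with priors $\mu_j|\sigma_j^2\sim\mathcal N(0,\zeta_0\sigma_j^2)$ and $\sigma_j^2\sim\mathcal{IG}(\nu_0/2,\beta_0/2)$.

These are the models of §5.2 and, with autoregressive order zero, §5.3 of Doucet & Robert (2000). The hyperparameters are fixed positive rationals. The $\theta_j$ and the rows of $\Pi$ are *a priori* independent, and the rows are uniform.

Let $\mathrm{pen}(\theta_j)=\log\{\max_\vartheta p(\vartheta)/p(\theta_j)\}\ge0$. For $\theta=(\Pi,\theta_1,\ldots,\theta_s)$, put

$$
L_s(\theta)=\log p(y_{1:T}|\theta)-\sum_{j=1}^s\mathrm{pen}(\theta_j),\qquad L_s^*=\sup_\theta L_s(\theta).
$$

Thus $L_s$ is the log-posterior density up to a constant. *Polynomial time* means polynomial in $T$, $s$, $\max_t|y_t|$ and the length of the rational input.

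**Definition.** An algorithm has *deficiency* $\varepsilon(s)\ge0$ if, for every $s$ and $y_{1:T}$, it returns a parameter $\theta$ with $s'\le s\,e^{\varepsilon(s)}$ states such that

$$
L_{s'}(\theta)\ge L_s^*-T\varepsilon(s)-1 .
$$

Allowing extra states only strengthens the lower bounds. The upper bound does not need them; see Appendix A-1.

**Proposition 1** *In both models, deficiency $\log s$ is attained in polynomial time by an estimator that has $s$ states and depends only on the unordered observations.*

## 3 Data That Ration the Hidden States

### 3.1 A choice forced by limited memory

Let $(U,V)$ be uniform on the set $\mathcal E$ of the 30 ordered pairs of distinct points of a six-point set. Suppose a hidden state makes $U$ and $V$ conditionally independent. Their conditional supports are then disjoint, so at most nine pairs remain possible. The state must therefore carry information at least $\log(30/9)=\log(10/3)$.

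Equality requires the conditional law to be $\nu_S$, the uniform law on $S\times S^c$, for one of the twenty triples $S$. We need a stable form of this fact. For a law $\nu$ on $\mathcal E$, let $H(\nu)$ be its entropy and $I(\nu)$ the mutual information of its coordinates. Let $S(\nu)$ minimize the $L^1$ distance $\|\nu-\nu_S\|$.

**Lemma 1** *There is an absolute constant $C$ such that, for all $\nu$ and $0<\zeta<1$,*

$$
H(\nu)+C^{-1}\|\nu-\nu_{S(\nu)}\|^2\le\log9+C\log(e/\zeta)\,I(\nu)+\zeta .
$$

Take the six points to be $\mathbb Z_5\cup\{\infty\}$. Give colour $\chi(S)=+1$ to the ten triples $\{\infty,i,i+1\}$ and $\{i-2,i,i+2\}$, and colour $-1$ to their complements. Each colour class is the classical design in which every point lies in five triples and every pair in two.

Hence each $(u,v)\in\mathcal E$ lies in $S\times S^c$ for exactly three triples of each colour. Either colour class alone reproduces the law of $(U,V)$. The two can nevertheless be told apart.

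**Lemma 2** *Let $v\notin S$, and let $R$ be uniform among the five triples of colour $b$ that avoid $v$. Then*

$$
E\left(\frac{|S\cap R|}{3}-\frac35\right)^2=\frac{9+5b\chi(S)}{225}.
$$

Both lemmas are proved in Appendix A-2.

### 3.2 The source of letters

Fix a loopless multigraph with $N$ edges, no isolated vertex and degrees at most $d$. Write $\mathrm{cut}(h)$ for the fraction of edges cut by a vertex function $h$ with values $\pm1$, and $\mathrm{cut}^*$ for its maximum.

A *question* $(A,B)$ is obtained by drawing a uniform oriented edge and, with probability $1/2$, replacing $B$ by $A$. Its sign $e$ is $+1$ if $A=B$ and $-1$ otherwise. For two functions $h,h'$ with values $\pm1$,

$$
E\{e\,h(A)h'(B)\}=\tfrac14E_{\rm edge}\left[\{h(A)-h(B)\}\{h'(A)-h'(B)\}\right]\le\mathrm{cut}^* \tag{1}
$$

by the Cauchy–Schwarz inequality. The left side equals $\mathrm{cut}(h)$ when $h'=h$.

The construction uses a small rational $\rho$ and a large integer $q$, both fixed in §4.1. Put $\eta=2^{-40q}$, and let $r=nq\le N$ for an integer $n$. Five letters are generated as follows.

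---

1. **Header.** Draw $r$ independent questions. Form two lists of them, one stably sorted by $A$ and the other by $B$. Independently draw a permutation $\sigma$ of $\{1,\ldots,r\}$, as in §3.3. The header $\Omega$ consists of the two lists and $\sigma$. Index the questions and their signs $e_j$ by the first list. *Group* $i$, for $i\le n$, is $\{\sigma(iq-q+1),\ldots,\sigma(iq)\}$.

2. **Pairs.** Draw $(U_j,V_j)$ and $(U'_j,V'_j)$, $j\le r$, independently and uniformly from $\mathcal E$.

3. **Probes.** Independently for each $j$, draw uniform signs $b_j,b'_j$ with $E(b_jb'_j)=81\rho e_j/25$. Draw $R_j$ uniformly among the triples of colour $b_j$ avoiding $V_j$. Draw $R'_j$ likewise from $b'_j$ and $V'_j$.

4. **Bits.** Draw independent signs $Z_i$, $i\le n$, with means $\eta F_i$, where
$$
F_i=\prod_{j\in\text{group }i}\left(1\{U_j\in R_j\}-\tfrac35\right)\left(1\{U'_j\in R'_j\}-\tfrac35\right).
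$$

5. **Letters.** Let $\bar A$ and $\bar B$ be the sorted lists of the $A$'s and of the $B$'s. Output
$$
\ell_1=U,\quad \ell_2=(\bar A,\text{pad}),\quad \ell_3=(\Omega,V,V',R,R',Z),\quad \ell_4=(\bar B,\text{pad}'),\quad \ell_5=U',
$$
with $U'$ written in the order of the second list. The pads are defined in §3.3.

---

The header determines the correspondence between the two lists, because the $k$th occurrence of a question in one is its $k$th occurrence in the other. The five positions use disjoint alphabets.

Let $P$ be the law of $\ell_{1:5}$, and let $P_0$ be the law obtained when the $Z_i$ are independent fair signs.

### 3.3 Implementation issues

A uniform permutation takes too many values. We use instead a law supported on at most $4^r$ permutations with the following property:

$$
\text{for every }w\in\{\pm1\}^r,\ \ w\circ\sigma\text{ is a uniform rearrangement of }w. \tag{2}
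$$

It is constructed in the manner of Koller & Megiddo (1994). Write a uniform permutation as a product of $r$ independent random transpositions, as in the Fisher–Yates shuffle. After each multiplication, replace the current law by a basic feasible solution of the linear system that fixes the $4^r$ probabilities $\Pr(w\circ\sigma=w')$. This does not affect those probabilities at later steps. The systems have zero–one coefficients and right sides with denominator $r!$, so the total time is $e^{O(r)}$.

The two lists are determined by $\bar A$ and at most $(d+1)^{2r}$ choices of partners. Hence $\ell_3$ takes at most

$$
M=\binom{2N+r}{r}\left\{2\cdot10^5(d+1)^2\right\}^r
$$

values. Given everything else, let the pad be uniform on $\lceil M\Pr(\bar A)\rceil$ values, and define $\text{pad}'$ likewise from $\bar B$. Then $\ell_2$ and $\ell_4$ each take at most $2M$ values, and each value has probability at most $1/M$. In particular,

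$$
H(\ell_2)\ge\log M,\qquad H(\ell_4)\ge\log M. \tag{3}
$$

Set

$$
K=\lceil r^4(10/3)^r\rceil,\qquad s=8MK .
$$

Then $e^r\le s\le(2N/r)^{O(r)}$. The law of the two lists can be tabulated by appending one question at a time, so $P$ can be computed in time $(2N/r)^{O(r)}$.

### 3.4 From letters to observations

Add $MK$ new *reset* letters, and number all the letters consecutively from 1. There are at most $s$ of them. Put $c=\eta^2\,625^{-q}/(2q)$, and choose an integer $\bar s$ between $se^{cr}$ and $2se^{cr}$.

A letter $\ell$ with noise $\upsilon\in\{0,1,\ldots,\bar s^2-1\}/\bar s^2$ is recorded as

$$
y=(\bar s^{15}\ell)^2\quad\text{(Poisson)},\qquad y=\bar s^{15}\ell+\upsilon\quad\text{(normal)}.
$$

A *block* consists of six observations, recording $\ell_{1:5}$ and a reset letter $\ell_6$. Write $\ell_0$ for the reset letter preceding the block. Under the *ideal law*, $\ell_{1:5}\sim P$, while $\ell_0$, $\ell_6$ and the six noises are independent and uniform.

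The data imitate this law deterministically. Fix an Eulerian circuit of the complete directed graph, with loops, on the reset letters. Begin with one observation of its initial letter. For each value $z$ of $(\ell_{1:5},\upsilon_{1:6})$, traverse the circuit $\lfloor\bar s^{100}\Pr(z)\rfloor$ times. At each step, write a block with content $z$ and the next reset letter.

There are at most $\bar s^{17}$ values of $z$. The empirical law of $(\ell_0,\ell_{1:6},\upsilon_{1:6})$ therefore satisfies

$$
\text{empirical law}\le(1+2\bar s^{-83})\times\text{ideal law}. \tag{4}
$$

Moreover $\bar s^{100}\le T\le\bar s^{102}$ and $\max_t|y_t|\le T$.

## 4 Hardness properties

### 4.1 Assumptions

We use three standard hypotheses, in increasing order of strength.

**Assumption 1.** $\mathrm P\ne\mathrm{NP}$.

**Assumption 2** (exponential time hypothesis; Impagliazzo, Paturi & Zane, 2001). For some $\alpha>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\alpha m})$.

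**Assumption 3** (gap exponential time hypothesis; Dinur, 2016; Manurangsi & Raghavendra, 2017). For some $\alpha>0$, no algorithm running in time $O(2^{\alpha m})$ distinguishes satisfiable 3-CNF formulas with $m$ variables and $O(m)$ clauses from those in which every assignment violates a fraction $\alpha$ of the clauses.

Given a graph as in §3.2 and a rational $a\in[1/2,1]$, the *cut problem* is to distinguish $\mathrm{cut}^*\ge a$ from $\mathrm{cut}^*\le a-\delta$. The gap-preserving reductions of Papadimitriou & Yannakakis (1991) have linear size. For suitable constants $d$ and $\delta\in(0,1/2]$, they give the following facts.

- The cut problem is NP-hard, by the PCP theorem (Arora *et al.*, 1998).
- Under Assumption 2, it cannot be solved in time $2^{N/(\log N)^{k_0}}$ for some constant $k_0$. This uses sparsification (Impagliazzo, Paturi & Zane, 2001) and the quasi-linear PCP of Dinur (2007).
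- Under Assumption 3, it cannot be solved in time $O(2^{\alpha'N})$ for some $\alpha'>0$.

We also use the following form of the concentration bound of Rao (2011). There are $\kappa>0$ and $m_0$, depending only on $\delta$, with this property. Suppose two non-communicating players can win a game with binary answers with probability at most $v\le1-\delta/2$. If they play $m\ge m_0$ independent copies simultaneously, they win at least $(v+\delta/4)m$ copies with probability at most $e^{-\kappa m}$.

Fix a rational $\rho$ with $0<\rho\le\min(\delta/4,\kappa/2)$. Then fix $q$ sufficiently large, and finally $r_0$ sufficiently large. None of these depends on the graph, on $a$ or on $r$.

### 4.2 Labelled chains and the main result

A *labelled chain* is a finite Markov chain with an arbitrary initial law, in which each state emits one fixed letter. If $Q$ is the law of its first five letters, define its *score* by

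$$
\Gamma(Q)=E_P\log\frac{Q(\ell_{1:5})}{P_0(\ell_{1:5})}.
$$

Put $g=\eta^2\,625^{-q}\exp\{\rho q(a-\delta/2)\}$, and note that $2cr\le ng\le n\eta^2$. The central step is the following separation, proved in Appendices A-3 and A-4.

**Proposition 2** *Let $r=nq$ and $r_0\le r\le N$.*

*(i) If $\mathrm{cut}^*\ge a$, some labelled chain with at most $7MK$ states has $\Gamma\ge2q^3ng$.*

*(ii) If $\mathrm{cut}^*\le a-\delta$, every labelled chain with at most $M(10/3)^re^{ng}$ states has $\Gamma\le q^3ng$.*

Appendix A-5 transfers this separation to the two statistical models.

**Proposition 3** *In either model, let $r=nq$ and $r_0\le r\le N$. In deterministic time $(2N/r)^{O(r)}$ one can compute $s$, the data of §3.4 and a number $u$ such that*

$$
\begin{aligned}
\mathrm{cut}^*\ge a\quad&\Longrightarrow\quad L_s^*\ge u+crT,\\
\mathrm{cut}^*\le a-\delta\quad&\Longrightarrow\quad L_{s'}^*\le u\ \text{ for all }s'\le se^{cr}.
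\end{aligned}
$$

Three choices of $r$ now give the main result; see Appendix A-6.

**Theorem 1** *Consider either model of Section 2, with arbitrary data and with $s$ part of the input. Deficiency $\log s$ is attainable in polynomial time. No polynomial-time algorithm has*

*(a) bounded deficiency, under Assumption 1;*

*(b) deficiency $o(\log s/\log\log\log s)$, under Assumption 2;*

*(c) deficiency $o(\log s)$, under Assumption 3.*

## 5 Applications

### 5.1 Stochastic algorithms

The reduction is deterministic, and it only evaluates the criterion at the returned parameter. If the assumptions are made for bounded-error randomized algorithms, Theorem 1 therefore holds for estimators that succeed with probability at least $2/3$.

It then covers every polynomial-time implementation of SAME, stochastic EM or Monte Carlo EM, whatever the schedule, initialization or restart rule. This is compatible with the convergence theorem of Doucet & Robert (2000), in which the data are fixed and the number of iterations tends to infinity.

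### 5.2 Joint estimation of parameters and states

The lower bounds also hold for the joint M​AP problem, in which $p(y_{1:T}|\theta)$ is replaced by $\max_xp(x_{1:T},y_{1:T}|\theta)$. This replacement can only lower the criterion. For the chain of Appendix A-3, at most $4r^8$ state paths emit any given block of letters. Keeping only the best path thus loses $O(\log r)$ per block, so Proposition 3 remains true with gap $crT/2$ for large $r_0$.

### 5.3 Scope

The results concern the worst case, and the constants in the reduction are far from practical. They do not apply to a fixed number of states, or to data drawn from a well-conditioned model of the fitted order. Emissions on a fixed finite alphabet are not covered either, since the pads require many distinguishable observations.

## Appendix

Logarithms are natural. We write $\mathrm{KL}$ for relative entropy, and

$$
\mathrm{TC}(X_1;\ldots;X_k|Y)=\sum_iH(X_i|Y)-H(X_1,\ldots,X_k|Y)
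$$

for total correlation. We use Pinsker's inequality $\|\mu-\nu\|^2\le2\,\mathrm{KL}(\mu\|\nu)$ and three other standard facts.

**(F1)** $E_\mu h\le\mathrm{KL}(\mu\|\nu)+\log E_\nu e^h$.

**(F2)** If $X_1,\ldots,X_k$ are independent given $Y$ under $\nu$, their total correlation given $Y$ under $\mu$ is at most $\mathrm{KL}(\mu\|\nu)$.

**(F3)** The total correlation of several vectors is at least the sum, over $i$, of the total correlations of their $i$th coordinates given all earlier coordinates of all the vectors. This follows from the chain rule, because conditioning reduces entropy.

### A-1: Proof of Proposition 1

Define

$$
\Phi(\theta_1,\ldots,\theta_s)=\sum_t\max_j\log f(y_t|\theta_j)-\sum_j\mathrm{pen}(\theta_j).
$$

Always $L_s\le\Phi$, and $L_s\ge\Phi-T\log s$ when all entries of $\Pi$ are $1/s$. It suffices to maximize $\Phi$ within 1.

For a fixed allocation of observations to states, each optimal $\theta_j$ is a conjugate posterior mode. In the Poisson model this has the form $(a_0-1+\sum y_t)/(b_0+n_j)$, and so takes polynomially many values. In the normal model, $|\mu_j|$, $\sigma_j$ and $1/\sigma_j$ are polynomially bounded at the mode. The derivatives of $\log f$ and $\mathrm{pen}$ are polynomially bounded on that range. In both cases, restricting the $\theta_j$ to a grid of polynomial size that contains the prior mode loses at most $1/2$.

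Sort the data, and allocate each point to its best state, breaking ties by index. A difference of two log-densities is a polynomial of degree at most two, so no two states alternate in the pattern $j,k,j,k$. The same is immediate for a Poisson state of mean zero.

We can therefore adapt the dynamic programme for one-dimensional clustering (Bellman, 1973). Let $\Phi(I,k,\vartheta)$ be the value of an interval $I$ of sorted data, when $\vartheta$ is available free of penalty and at most $k$ further states may be paid for. It is zero for empty $I$. Otherwise it is the larger of

$$
\log f(y_{\min I}|\vartheta)+\Phi(I\setminus\{\min I\},k,\vartheta)
$$

and

$$
\max\left\{\Phi(I_1,k_1,\vartheta')-\mathrm{pen}(\vartheta')+\Phi(I_2,k_2,\vartheta)\right\}.
$$

The maximum is over grid points $\vartheta'$, integers with $k_1+k_2=k-1$, and splittings of $I$ into a nonempty initial interval $I_1$ and its complement $I_2$.

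Every value of the recursion comes from an allocation. Every allocation without alternation is obtained, by letting $I_1$ end at the last point of the first point's class.

Now maximize $\Phi(\{1,\ldots,T\},s-1,\vartheta)-\mathrm{pen}(\vartheta)$ over $\vartheta$, to accuracy $1/2$, and place unused states at the prior mode. ∎

### A-2: Proofs of Lemmas 1 and 2

*Lemma 1.* Suppose first that $\nu$ is in a small neighbourhood of some $\nu_S$, and let $\epsilon$ be its mass outside $S\times S^c$. Its marginals satisfy $\nu_U(x)\ge1/4$ on $S$ and $\nu_V(x)\ge1/4$ on $S^c$. Their product therefore gives the diagonal a mass of at least

$$
\tfrac14\{\nu_U(S^c)+\nu_V(S)\}\ge\epsilon/4 .
$$

Since $\nu$ gives the diagonal no mass, $I(\nu)\ge-\log(1-\epsilon/4)\ge\epsilon/4$.

Let $\nu'$ be $\nu$ conditioned on $S\times S^c$. Pinsker's inequality gives

$$
H(\nu)\le\epsilon\log(e/\epsilon)+\epsilon\log21+(1-\epsilon)\left\{\log9-\tfrac12\|\nu'-\nu_S\|^2\right\}.
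$$

Also $\epsilon\log(e/\epsilon)\le\epsilon\log(1/\zeta)+\zeta$ and $\|\nu-\nu_S\|^2\le2\|\nu'-\nu_S\|^2+8\epsilon^2$. These prove the inequality near $\nu_S$.

The complement of the twenty open neighbourhoods is compact. On it, $I(\nu)=0$ implies $H(\nu)<\log9$. Hence $H(\nu)\le\log9-c_1+C_1I(\nu)$ there, for some $c_1,C_1>0$. Since $\|\nu-\nu_S\|\le2$, the inequality follows in this case too. ∎

*Lemma 2.* The triples of colour $+1$ through $v$ define a simple 2-regular graph on the other five points, which must be a pentagon. Label it cyclically by $\mathbb Z_5$.

Taking complements, the triples of colour $-1$ avoiding $v$ are $\{i-1,i,i+1\}$. Those of colour $+1$ are the remaining ones, $\{i-2,i,i+2\}$. Doubling exchanges the two families.

A triple meets the members of its own family in $3,2,2,1,1$ points, and those of the other family in $1,2,2,2,2$ points. Both lists have mean $9/5$, and their variances are $14/25$ and $4/25$. Divide by 9. ∎

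We shall use Lemma 2 as follows. Let $W_i$ collect the variables $(V_j,V'_j,R_j,R'_j)$ of group $i$. Suppose the pairs of that group are independent with laws $\nu_{S_j}$ and $\nu_{S'_j}$, and the probes are drawn as in Step 3. Then

$$
E(F_i|W_i)=m_i:=\prod_{j\in\text{group }i}\left(\frac{|S_j\cap R_j|}3-\frac35\right)\left(\frac{|S'_j\cap R'_j|}3-\frac35\right),
$$

$$
E\,m_i^2=625^{-q}w_i,\qquad w_i:=\prod_{j\in\text{group }i}\left\{1+\rho\,e_j\,\chi(S_j)\chi(S'_j)\right\}. \tag{5}
$$

### A-3: Proof of Proposition 2(i)

Say that $(S_1,\ldots,S_r)$ *covers* a point of $\mathcal E^r$ if its $j$th pair lies in $S_j\times S_j^c$ for every $j$.

For each prescribed vector of colours, there is a list of $K$ vectors of triples with those colours that covers every point $(1\pm1/r)K(3/10)^r$ times. Indeed, by Chernoff's bound, a list of independent uniform choices fails with probability at most $2\cdot30^re^{-r^2/3}<1$.

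Let $\mathrm{cut}(h)\ge a$. Define $Q$ by the following procedure.

1. Draw the header and pads as under $P$.
2. Draw independent uniform indices $k,k'\le K$. They select a vector $S$ from the list with colours $h(\bar A)$ and a vector $S'$ from the list with colours $h(\bar B)$.
3. Draw the pairs independently from the $\nu_{S_j}$ and $\nu_{S'_j}$, and then the probes as under $P$.
4. Draw the $Z_i$ independently with means $\eta m_i$.

The sequence $\ell_1,(\ell_2,k),(\ell_3,k'),(\ell_4,k'),\ell_5$ is Markov, and its terms take at most $7MK$ values in all. So $Q$ comes from a labelled chain of the required size.

Let $\beta,\beta'\in[1-1/r,1+1/r]$ be the two covering counts divided by $K(3/10)^r$. Then

$$
\frac Q{P_0}=\beta\beta'\ \operatorname*{average}_{k,k'}\ \prod_i(1+\eta Z_im_i),
$$

where the average is over covering indices. Extend $P$ by drawing $k,k'$ uniformly among those indices. Jensen's inequality gives

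$$
\Gamma(Q)\ge E\sum_i\log(1+\eta Z_im_i)-O(1).
$$

The sum is bounded by $r$ in absolute value. Reweighting the extended law by $\beta\beta'$ therefore changes its expectation by $O(1)$.

Under the reweighted law, $k$ and $k'$ are independent and uniform, and the pairs have the laws assumed in (5). Thus $E(Z_i|\Omega,k,k',W_i)=\eta m_i$. By Pinsker's inequality, the $i$th term has mean at least $\eta^2Em_i^2/2$.

By (1), (2) and the independence of the original questions, $Ew_i=\{1+\rho\,\mathrm{cut}(h)\}^q$. Since $\rho\le\delta/4$,

$$
\Gamma(Q)\ge\tfrac12n\eta^2625^{-q}(1+\rho a)^q-O(1)\ge\tfrac12ng\,e^{\rho\delta q/4}-O(1).
$$

This exceeds $2q^3ng$ when $q$, and then $r_0$, are large enough. ∎

### A-4: Proof of Proposition 2(ii)

In this proof, $C$ denotes absolute constants that do not depend on $q$. Put $\xi=\eta\log(e/\eta)$.

We may assume $\Gamma\ge0$. A sign of mean $x$ has relative entropy at most $x^2$ from a fair sign, so

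$$
\Delta:=\mathrm{KL}(P\|Q)=\mathrm{KL}(P\|P_0)-\Gamma\le n\eta^2 . \tag{6}
$$

Draw the letters from $P$, and then the states from their conditional law under $Q$. All expectations below refer to this joint law, whose relative entropy from the joint law under $Q$ is $\Delta$.

Let $X$ and $X'$ be the second and fourth states. They determine $\ell_2$ and $\ell_4$. By (3) and the bound on the number of states,

$$
H(X|\ell_2),\ H(X'|\ell_4)\le r\log(10/3)+ng. \tag{7}
$$

Under $Q$, the letters $\ell_1,\ell_3,\ell_5$ are independent given $(X,X')$. They remain so after conditioning on $\Omega$, which is a function of $\ell_3$. The Markov property and (F2) give

$$
I(U;V|X)\le\Delta,\qquad I(U';V'|X')\le\Delta,\qquad \mathrm{TC}(\ell_1;\ell_3;\ell_5|\Omega,X,X')\le\Delta. \tag{8}
$$

Whenever $\Omega$ is not conditioned on, primed vectors are indexed in the order of the second list.

**Step 1. The states determine triples.**

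Starting from $J=\emptyset$, repeatedly add to $J$ an index $j$ with $I(U_j;V_j|X,U_J,V_J)>\eta$. By (F3), (6) and (8), this stops with $|J|\le n\eta$.

Put $X_+=(X,U_J,V_J)$. Let $\nu_j$ be the law of $(U_j,V_j)$ given $X_+$, and let $S_j=S(\nu_j)$. Then $EI(\nu_j)\le\eta$ for all $j$, and Lemma 1 with $\zeta=\eta$ gives

$$
EH(\nu_j)+C^{-1}E\|\nu_j-\nu_{S_j}\|^2\le\log9+C\xi. \tag{9}
$$

By (7),

$$
H(X_+|\ell_2)\le r\log(10/3)+Cr\eta. \tag{10}
$$

The pairs are independent of $\ell_2$, so

$$
\sum_jEH(\nu_j)\ge H(U,V|X_+)=r\log30-H(X_+|\ell_2)+H(X_+|\ell_2,U,V).
$$

Combining this with (9) and (10) yields

$$
\sum_jE\|\nu_j-\nu_{S_j}\|^2\le Cr\xi,\qquad H(X_+|\ell_2,U,V)\le Cr\xi. \tag{11}
$$

Define $X'_+$, $\nu'_j$ and $S'_j$ in the same way. They satisfy the same bounds.

**Step 2. The colours are chosen almost without communication.**

Define a law $\widetilde P$ by keeping the law of the letters and drawing $X_+$ and $X'_+$ independently, from their conditional laws given $(\ell_2,U,V)$ and $(\ell_4,U',V')$ respectively. The relative entropy of the actual law from $\widetilde P$ is at most the sum of the two conditional entropies in (11), hence at most $Cr\xi$.

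Under $\widetilde P$, the colours $\chi(S_j)$ are computed from $\bar A$ and private randomness. The colours $\chi(S'_j)$ are computed from $\bar B$ and independent private randomness. Each player can sort its own questions and afterwards undo the sorting. The colours are thus a strategy for $r$ copies of the game that is won when $e_j\chi(S_j)\chi(S'_j)=1$. By (1), this game has value at most $(1+a-\delta)/2$.

Call a group *lucky* if the sum of $e_j\chi(S_j)\chi(S'_j)$ over it is at least $q(a-\delta/2)$. Let $\mathcal N$ be the number of lucky groups.

Under $\widetilde P$, the permutation $\sigma$ is independent of these signs. By (2), we may replace it by a uniform permutation, and hence by an independent uniform grouping of the original questions. Condition on that grouping, and fix $m$ groups. Regard the questions outside them as shared randomness. Rao's bound shows that all $m$ groups are lucky with probability at most $e^{-\kappa qm}$.

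Expanding $e^{\mathcal N}=\prod_i[1+(e-1)1\{i\text{ is lucky}\}]$ now gives $E_{\widetilde P}\,e^{\mathcal N}\le(1+2e^{-\kappa q})^n$. By (F1),

$$
E\mathcal N\le n\,(Cq\xi+2e^{-\kappa q}).
$$

Define $w_i$ by (5). It is at most $e^{\rho q}$, and at most $e^{\rho q(a-\delta/2)}$ when group $i$ is not lucky. Since $\rho\le\min(\kappa/2,1)$, for large $q$ we obtain

$$
\sum_iEw_i\le2n\,e^{\rho q(a-\delta/2)}. \tag{12}
$$

**Step 3. The states say little about $F_i$.**

Write $U_{(i)}$ and $U'_{(i)}$ for the coordinates of $U$ and $U'$ in group $i$. Put

$$
G_i=(U_{(i)},W_i,U'_{(i)}),\qquad D_i=(G_i,Z_i),\qquad D=(D_1,\ldots,D_n),
$$

$$
\mathcal C_i=(\Omega,X,X',D_1,\ldots,D_{i-1}),\qquad \bar F_i=E(F_i|W_i,\mathcal C_i).
$$

Given $(\Omega,X_+,X'_+)$, define a reference law for $D$. Draw all pairs independently from the $\nu_j$ and $\nu'_j$, and then the probes and bits as in §3.2. The expected relative entropy of the actual conditional law from this reference is

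$$
I(X_+,X'_+;D|\Omega,\ell_2,\ell_4)-\sum_j\left\{2\log30-EH(\nu_j)-EH(\nu'_j)\right\}.
$$

By (9) and (10), this is at most $Cr\xi$.

The reference law is a product over groups, so we may apply the chain rule and Pinsker's inequality group by group. We then use (11) to replace each $\nu_j,\nu'_j$ by $\nu_{S_j},\nu_{S'_j}$. It follows that the law of $G_i$ given $(\mathcal C_i,X_+,X'_+)$ is within $Cq\sqrt\xi$ in $L^1$ of the law assumed in (5), in expectation and on average over $i$.

For any law of $G_i$,

$$
E\left[\{E(F_i|W_i)\}^2\right]=\sup_{|h|\le1}E\left\{2F_ih(W_i)-h(W_i)^2\right\}.
$$

This functional is therefore 3-Lipschitz in $L^1$. Extra conditioning can only increase the mean square of a conditional expectation. So (5) and (12) give

$$
\eta^2\sum_iE\bar F_i^2\le\eta^2\left\{625^{-q}\sum_iEw_i+Cnq\sqrt\xi\right\}\le3ng. \tag{13}
$$

The last inequality holds for large $q$, because $\sqrt\eta=2^{-20q}$ and $625<2^{10}$.

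**Step 4. A bound on the score.**

Put

$$
\Lambda_i=\mathrm{TC}(U_{(i)};W_i;U'_{(i)}|\mathcal C_i),\qquad
\Sigma_i=H(Z_i|G_i,\Omega)-H(Z_i|G_i,\mathcal C_i),
$$

with sums $\Lambda$ and $\Sigma$ over $i$. Also put $\bar Z_i=E(Z_i|W_i,\mathcal C_i)$. Note that $\Sigma_i$ is the expected relative entropy of the law of $Z_i$ given $(G_i,\mathcal C_i)$ from that of a sign with mean $\eta F_i$.

By (8) and (F3),

$$
\Delta\ge\sum_i\left\{\Lambda_i+H(Z_i|W_i,\mathcal C_i)-H(Z_i|G_i,\mathcal C_i)\right\}.
$$

Moreover,

$$
\mathrm{KL}(P\|P_0)=\sum_i\{\log2-H(Z_i|G_i,\Omega)\},\qquad
\log2-H(Z_i|W_i,\mathcal C_i)=E\log(1+Z_i\bar Z_i).
$$

Substitution in (6) gives

$$
\Gamma+\Lambda\le\sum_i\left\{E\log(1+Z_i\bar Z_i)-\Sigma_i\right\}.
$$

Apply (F1) conditionally on $(G_i,\mathcal C_i)$. The $i$th term is at most

$$
E\log(1+\eta F_i\bar Z_i)\le\eta E(\bar F_i\bar Z_i).
$$

The inequalities of Pinsker and Jensen give $E(\bar Z_i-\eta\bar F_i)^2\le2\Sigma_i$. By Cauchy–Schwarz and (13),

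$$
\Gamma+\Lambda\le3ng+(6ng\,\Sigma)^{1/2}. \tag{14}
$$

**Step 5. Memory spent on the bits is taken from the pairs.**

The $D_i$ are independent given $\Omega$, and the pads add no information about them. By (7),

$$
2r\log(10/3)+2ng\ge I(X,X';D|\Omega,\ell_2,\ell_4)=\sum_i\{H(D_i|\Omega)-H(D_i|\mathcal C_i)\}.
$$

Split the $i$th term into the contributions of the pairs, the probes and the bit. The probes contribute a nonnegative amount, and the bit contributes $\Sigma_i$.

Each of the $2q$ pairs has mutual information at most $\Lambda_i$ given $\mathcal C_i$. By Lemma 1 with $\zeta=g$ and subadditivity of entropy, the pairs contribute at least

$$
2q\left\{\log30-\log9-C\log(e/g)\Lambda_i-g\right\}.
$$

Since $\log(e/g)\le Cq$, we conclude that

$$
\Sigma\le Cq^2(\Lambda+ng).
$$

Insert this in (14), and use $\sqrt{xy}\le x+y/4$ with $x=\Lambda+ng$. The terms in $\Lambda$ cancel, leaving $\Gamma\le Cq^2ng$. For large $q$ this is at most $q^3ng$. ∎

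### A-5: Proof of Proposition 3

Put $\varphi(y)=e^{-y}y^y/y!$ in the Poisson model and $\varphi(y)=1$ in the normal model. Let $T_0=(T-1)/6$ be the number of blocks, and define

$$
u_0=\sum_t\log\varphi(y_t)+T_0\left\{E_P\log P_0-\log(MK)\right\}.
$$

We shall prove that

$$
\mathrm{cut}^*\ge a\quad\Longrightarrow\quad L_s^*\ge u_0+T_0\{2q^3ng-O(1)\}, \tag{15}
$$

$$
\mathrm{cut}^*\le a-\delta,\ \ s'\le\bar s\quad\Longrightarrow\quad L_{s'}^*\le u_0+T_0\{q^3ng+cr+O(1)\}. \tag{16}
$$

Since $cr\le ng/2$, the proposition follows for large $r_0$ on taking a rational $u$ within 1 of $u_0+T_0(q^3+1)ng$.

**Proof of (15).** Take the chain of A-3 and add one state for each reset letter. After its fifth step the chain moves to a uniform reset state, and then restarts. Add transient states to bring the total to $s$. The stationary law is unique, and gives each reset state mass $1/(6MK)$.

Give a state with letter $\ell$ the emission law $\mathcal P\{(\bar s^{15}\ell)^2\}$ or $\mathcal N(\bar s^{15}\ell,1)$. Then $f\ge e^{-2}\varphi$ at every observation of that letter. The total penalty is $O(\bar s^{33})=O(T_0)$.

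Retaining only paths with the correct letters gives

$$
L_s^*\ge\sum_t\log\varphi(y_t)+\sum_{\rm blocks}\left\{\log Q(\ell_{1:5})-\log(MK)\right\}-O(T_0).
$$

The function $-\log Q$ is nonnegative, and its mean under $P$ is at most $H(P)+n\eta^2=O(\log\bar s)$. By (4), its empirical mean exceeds its ideal mean by at most $O(1)$. Proposition 2(i) now gives (15).

**Proof of (16).** Consider any parameter with $s'\le\bar s$ states.

In the normal model we may assume $\sigma_j^2\ge\beta_0/(T+\nu_0+3)$. Below that value, the contribution of every path to the posterior density increases with $\sigma_j^2$. Hence $f/\varphi\le\bar s^{O(1)}$ in both models. We now discard the nonnegative penalty.

Assign to state $j$ the letter $\ell(j)$ nearest to $\sqrt{\lambda_j}/\bar s^{15}$ or to $\mu_j/\bar s^{15}$. Put $\omega(j,\ell)=1$ if $\ell=\ell(j)$, and $\omega(j,\ell)=\bar s^{-7}$ otherwise. For an observation $y$ of letter $\ell$, define

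$$
\tilde f_j(y)=\frac{f(y|\theta_j)}{\varphi(y)\,\omega(j,\ell)}.
$$

Call a normal observation *good* if it is at distance at least $\bar s^{-2}$ from every $\mu_j$. All Poisson observations are good. For each letter, the fraction of noise values that are not good is at most $2/\bar s$. We claim that

$$
E_\upsilon\left[\tilde f_j(y)\,1\{y\text{ is good}\}\right]\le\omega(j,\ell). \tag{17}
$$

In the Poisson model, this follows from $f(y|\lambda)/\varphi(y)\le\exp\{-(\sqrt\lambda-\sqrt y)^2\}$.

In the normal model, if $\ell\ne\ell(j)$, then $f(y|\theta_j)\le1/|y-\mu_j|\le\bar s^{-14}$. If $\ell=\ell(j)$, bound each good term $\bar s^{-2}f(y|\theta_j)$ by the integral of $f$ over the adjacent grid cell in the direction of $\mu_j$. These cells are disjoint, so the sum is at most 1. This proves (17).

For a block with observations $y_{1:6}$ and preceding reset letter $\ell_0$, put

$$
\Psi=\sum_{x_0,\ldots,x_6}\omega(x_0,\ell_0)\prod_{k=1}^6\Pi_{x_{k-1}x_k}\,\tilde f_{x_k}(y_k).
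$$

At each reset observation, write $f/\varphi=\tilde f\omega$ and pass the factor $\omega$ to the next block. Elsewhere use $f/\varphi\le\tilde f$. Dropping the requirement that adjacent blocks share their boundary state gives

$$
\log p(y_{1:T}|\theta)\le\sum_t\log\varphi(y_t)+\sum_{\rm blocks}\log(\Psi+\bar s^{-6})+O(\log\bar s). \tag{18}
$$

Each block term is $O(\log\bar s)$ in absolute value. At a cost of $O(1)$ per block, we may therefore replace the empirical law by the ideal law, using (4), and set $\Psi=0$ unless all six observations are good.

Now average this modified $\Psi$ over the noises, using (17), and over $\ell_0$. Paths with at least one wrong letter contribute at most $s'\bar s^{-7}\le\bar s^{-6}$. The others contribute at most $\{s'/(MK)\}Q_1(\ell_{1:6})$, where $Q_1$ is the law of the labelled chain $(\Pi,\ell(\cdot))$ with $x_0$ uniform.

Let $Q_2$ be the law of independent uniform letters. It needs at most $s$ states and satisfies $Q_2\ge\bar s^{-6}$. The average of $\Psi+\bar s^{-6}$ is thus at most

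$$
\frac{s'}{MK}Q_1+2Q_2\le18e^{cr}Q,
$$

where $Q$ is a mixture of $Q_1$ and $Q_2$. This mixture is the law of a labelled chain whose number of states is at most

$$
2\bar s\le32MKe^{cr}\le M(10/3)^re^{ng}\qquad(r\ge r_0).
$$

Since $\ell_6$ is uniform and independent of $\ell_{1:5}$, we have $E\log Q(\ell_6|\ell_{1:5})\le-\log(MK)$. Jensen's inequality and Proposition 2(ii) therefore bound the mean block term in (18) by

$$
E_P\log P_0+q^3ng-\log(MK)+cr+O(1).
$$

This proves (16). ∎

### A-6: Proof of Theorem 1

The upper bound is Proposition 1.

Suppose a polynomial-time algorithm has deficiency $\varepsilon(s)$. Run it on the data of Proposition 3, and evaluate the criterion at its output within 1 by the forward recursion. If $\varepsilon(s)\le cr/2$, comparing the result with $u+crT/4$ solves the cut problem. The total time is at most $(2N/r)^{C_1r}$, where $C_1$ depends on the algorithm. Below, $r$ is rounded up to a multiple of $q$ and $N$ is large.

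(a) If $\varepsilon$ is bounded, take $r$ to be a sufficiently large constant. The running time is polynomial in $N$, contradicting Assumption 1.

(b) Take $r=N/(\log N)^{k_0+1}$. The running time is $\exp\{O(r\log\log N)\}$, which is less than $2^{N/(\log N)^{k_0}}$. Since $r\le\log s\le O(r\log\log N)$, we have $\log s/\log\log\log s=O(r)$. Thus $\varepsilon(s)=o(r)$, contradicting Assumption 2.

(c) Take $r=\tau N$, with $\tau>0$ so small that $C_1\tau\log_2(2/\tau)<\alpha'$. Then $\log s=O(r)$, so $\varepsilon(s)=o(r)$. The running time is $O(2^{\alpha'N})$, contradicting Assumption 3. ∎
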